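# What Adversarial Covariate Shifts Reveal: Label-Free Identification, Stability, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who moves covariates along the gradient of the risk must consult the Bayes optimal model, so the shifted covariates carry information about that model before any label is drawn. We determine how much. After a short attack with any number of gradient steps, or with the continuous flow, the initial and final covariate distributions determine a nondegenerate conditional risk up to a constant. The recovery is Lipschitz stable up to logarithms. After a long attack, finitely many additional numbers suffice, and an example shows that they can be necessary. In logistic classification on the $d$-sphere, this recovers a $\beta$-smooth label probability from $n$ unlabeled points. For attacks with two or more steps, the minimax rate is $n^{-(\beta-2)/(2\beta+d-4)}$ up to logarithms, which is slower than the rate from $n$ labels. For a single step, the exponent is $\min\{1/2,\ \beta/(2\beta+d-4)\}$, which is faster than the rate from $n$ labels. The gap comes from changes to the model that are invisible except near the critical points of the risk.

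## 1 Introduction

The theory of covariate shift usually treats test covariates as uninformative about $P(Y|X)$. They tell the learner where to be accurate, and labels tell it what to predict. This view breaks down when the shift is adversarial. In the framework of Liang (2024), $P(Y|X)$ is fixed and every covariate climbs the conditional risk of the current model. That risk depends on the Bayes optimal model, and hence so does the shifted distribution.

Liang evaluates the shifted distribution as a design on which new labels are collected. For linear models he finds a blessing in regression and a curse in classification. In the latter case the covariates align with a unit vector $\Delta_{\mathrm c}$ orthogonal to the Bayes parameter $\theta^\star$, along which labels are fair coin flips. However, $\Delta_{\mathrm c}$ lies in the plane spanned by $\theta^\star$ and the current parameter $\theta^{(0)}$. Under his hypothesis $\theta^{(0)}\perp\theta^\star-\theta^{(0)}$, it follows that

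$$\theta^{(0)}-\langle\theta^{(0)},\Delta_{\mathrm c}\rangle\Delta_{\mathrm c}=\frac{\|\theta^{(0)}\|^2}{\|\theta^\star\|^2}\,\theta^\star .$$

The location of the cursed design therefore gives away the Bayes classifier. This could be an accident of linearity, so we ask the question for a general Bayes model.

> *Can the learner recover the Bayes optimal model from adversarially shifted covariates alone? If so, how does one shifted covariate compare with one label?*

We prove that recovery is possible after a short attack, and that the comparison depends on whether the adversary takes one step or several. For classification with smoothness $\beta>4$ in dimension $d$, the minimax $L^1$ error is as follows, up to logarithms.

| Data | Minimax error |
|---|---|
| $n$ unlabeled points after one step | $n^{-\min\{1/2,\ \beta/(2\beta+d-4)\}}$ |
| $n$ labeled points, no attack (Stone, 1982) | $n^{-\beta/(2\beta+d)}$ |
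| $n$ unlabeled points after two or more steps, or the flow | $n^{-(\beta-2)/(2\beta+d-4)}$ |

Each row is polynomially faster than the next. Our main contributions are the last row and the stability theorem behind it.

### 1.1 Background and Literature Review

**Adversarial and strategic shifts.** Sinha et al. (2018) and Cheng et al. (2025) compute worst-case Wasserstein shifts from a given risk. We study the inverse problem. Strategic responses are known to help a linear learner who also observes labels (Bechavod et al., 2021).

**One step: optimal transport.** A small gradient step is an optimal transport map, so the two marginals determine it (Brenier, 1991; McCann, 2001). Hütter and Rigollet (2021) give minimax rates for such maps. Manole et al. (2023) linearize the Monge–Ampère equation, and González-Sanz et al. (2026) obtain fast rates for empirical potentials. Our one-step result adapts this linearization and serves as a benchmark. A composition of gradient steps is generally not an optimal map, so this theory does not cover several steps.

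**Dynamics from snapshots.** A gradient drift is identified by a continuum of marginals (Hashimoto et al., 2016; Lavenant et al., 2024). For diffusions, Guan et al. (2026) show that three marginals at random times almost surely identify the model within a countable family. Other methods represent each interval between snapshots by one proximal step (Bunne et al., 2022). We use two marginals, allow a full Hölder ball of competitors, and treat the exact deterministic dynamics. We know of no earlier uniqueness theorem, stability estimate or minimax rate for this problem in dimension $d\ge2$.

**One-dimensional dynamics.** A smooth interval map without interior fixed points is the time-one map of at most one $C^1$ vector field (Szekeres, 1958; Kopell, 1970). Less regular fields are far from unique, as in the construction of De Nitti and Fernández-Real (2024). Our lower bound is a quantitative, statistical version of this classical contrast. Our upper bound must handle a further difficulty: in higher dimensions, two marginals leave the map itself undetermined. It borrows the standard device of summing a cohomological equation along orbits (Livšic, 1972).

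### 1.2 Problem Setup

Let $X$ be a smooth, compact, connected Riemannian manifold of dimension $d\ge1$ without boundary. The source distribution $\mu^{(0)}$ has a smooth positive density $\rho_0$. A model $f$ and a loss $\ell$ define the conditional risk

$$U(x)=\mathbb E[\ell(f(x),y)\mid x].$$

**Adversarial dynamics.** An attack has a duration $\tau>0$, a number of steps $T$, and a step size $\gamma=\tau/T$. It applies the gradient step

$$S_U(x)=\exp_x\big(\gamma\nabla U(x)\big)$$

$T$ times. This is Liang's dynamic, with geodesic steps to keep the covariates in $X$. The case $T=\infty$, $\gamma=0$ denotes the flow $\dot x=\nabla U(x)$ run for time $\tau$. We write $\rho_U$ for the density of the shifted distribution $\mu^{(1)}$.

**The learner's information.** For the statistical results, $X=\mathbb S^d$. The current model is linear, $f(x)=\langle x,\theta^{(0)}\rangle$ with $\theta^{(0)}\ne0$, and the loss is logistic. The label probability $\eta(x)=P(y=1\mid x)$ is nonparametric. Thus

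$$U_\eta=\log(1+e^f)-\eta f, \tag{1}$$

and we abbreviate $\rho_{U_\eta}$ to $\rho_\eta$.

The learner knows $f,\rho_0,\tau$ and $T$. It observes $n$ independent unlabeled points from $\rho_\eta$, without their starting positions. It may also have $m\ge0$ independent labeled examples with covariates from $\mu^{(0)}$.

## 2 Main Results

### 2.1 Adversarial Covariate Shifts: Identification and Stability

**Assumption 1 (Nondegeneracy).** *Let $Z=\{\nabla U=0\}$. We call $U$ $\lambda$-nondegenerate if $U(Z)$ has at most $1/\lambda$ elements and*

$$|\nabla U(x)|\ge\lambda\operatorname{dist}(x,Z)\quad\text{for all }x\in X.$$

**Remark.** Every Morse or Morse–Bott function satisfies this for some $\lambda>0$. A single $\lambda$ works on a $C^2$ neighborhood of a Morse function. We allow critical submanifolds because (1) has one wherever the learner's decision boundary crosses the true boundary transversally.

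Fix smooth functions $\varphi_1,\varphi_2,\dots$ that, together with $1$, form an orthonormal basis of $L^2(\mu^{(0)})$. Write $\langle\psi,\varphi_k\rangle=\int\psi\varphi_k\,d\mu^{(0)}$.

**Theorem 1 (Stability from two snapshots).** *Fix $\beta>4$ and $K,\lambda,\bar\tau>0$. There are $\gamma_0,\tau_0,C>0$ and $N\in\mathbb N$, depending only on these numbers, on $(X,\rho_0)$ and on the basis, with the following property.*

*Consider an attack with $1\le T\le\infty$, $\gamma\le\gamma_0$ and $\tau\le\bar\tau$. Let $U,V$ have $C^\beta$ norm at most $K$, and let $U$ be $\lambda$-nondegenerate. If $\|\rho_U-\rho_V\|_\infty\le\delta$ for some $\delta\in(0,1/3)$, then*

$$\|\nabla U-\nabla V\|_\infty\le C\tau^{-2}\,\delta\log^3(1/\delta)+C\max_{k\le N}|\langle U-V,\varphi_k\rangle| . \tag{2}$$

*If $\tau\le\tau_0$, the last term can be omitted. In that case $\rho_U=\rho_V$ implies that $U-V$ is constant.*

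**Remark.** The competitor $V$ need not be nondegenerate or close to $U$.

In classification, $U_\eta-U_{\eta'}=(\eta'-\eta)f$ vanishes on the equator $\{f=0\}$, and $|f|$ is comparable to the distance from the equator. Hence

$$\|\eta-\eta'\|_\infty\le C\|\nabla U_\eta-\nabla U_{\eta'}\|_\infty . \tag{3}$$

A short attack therefore reveals the entire label probability. In regression, $U=(f-f^\star)^2+1$, so the Bayes models $f^\star$ and $2f-f^\star$ always produce the same attack. Without labels, classification is the more favorable of Liang's two settings.

The last term of (2) cannot be removed for all durations.

**Theorem 2 (Long attacks can hide the model).** *On $\mathbb S^1$ there are a smooth positive density $\rho_0$, a duration $\tau$, and distinct smooth $\eta_1,\eta_2:\mathbb S^1\to(0,1)$ such that both $U_{\eta_i}$ are Morse and the flow gives $\rho_{\eta_1}=\rho_{\eta_2}$.*

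### 2.2 Impact on the Learner: Minimax Rates

Fix $\beta>4$, $K\ge1$, and a sufficiently small $\lambda>0$, where "small" depends only on $d$ and $\theta^{(0)}$. Define

$$\mathcal H=\{\eta:\mathbb S^d\to[0,1]\ :\ \|\eta\|_{C^\beta}\le K,\ U_\eta\text{ is }\lambda\text{-nondegenerate}\},$$

$$\mathfrak R_p(n,m)=\inf_{\hat\eta}\sup_{\eta\in\mathcal H}\mathbb E\|\hat\eta-\eta\|_{L^p},\qquad \kappa=\frac{\beta-2}{2\beta+d-4}.$$

The $L^p$ norms use the uniform probability measure. Let $\gamma_0,\tau_0$ be the constants of Theorem 1 for a $C^\beta$ ball containing every $U_\eta$ with $\|\eta\|_{C^\beta}\le K$. Below, $n\ge4$, and the constants may depend on everything except $n$ and $m$.

**Theorem 3 (Two or more steps).** *Let $2\le T\le\infty$, $\gamma\le\gamma_0$ and $\tau\le\bar\tau$.*

*(a) For every $m\ge0$, $\ \mathfrak R_1(n,m)\ge c\min\{n^{-\kappa},m^{-1/2}\}$, where $0^{-1/2}=\infty$.*

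*(b) If $\tau\le\tau_0$, then $\mathfrak R_\infty(n,0)\le Cn^{-\kappa}\log^{7/2}n$.*

*(c) For every $m\ge1$, $\ \mathfrak R_\infty(n,m)\le C\big(n^{-\kappa}\log^{7/2}n+m^{-1/2}\big)$.*

**Theorem 4 (One step).** *Let $T=1$, let $\gamma$ be sufficiently small, and put $\kappa_1=\min\{1/2,\ \beta/(2\beta+d-4)\}$. Then*

$$c\,n^{-\kappa_1}\le\mathfrak R_1(n,0)\le C\,n^{-\kappa_1}\log^{7/2}n .$$

**Remark.** Parts (a) and (b) show that the label-free exponent is $\kappa$ in every $L^p$. Splitting one small step into two half-steps thus changes the minimax exponent. However short the attack, the rate for a one-step approximation is not available for the flow.

Parts (a) and (c) give the exponent $\kappa$ for every duration when $m\asymp n^{2\kappa}$, which is $o(n)$. The error is then $m^{-1/2}$ up to logarithms, whereas those labels alone would give $m^{-\beta/(2\beta+d)}$. Enough attacked covariates make the problem parametric in the number of labels.

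### 2.3 An Explicit Illustration

On the half-line, the flow of $U(x)=x^2/2$ has trajectory $z\mapsto e^z$ and time-$\tau$ map $x\mapsto e^\tau x$. For small $a$, consider instead the velocity field with trajectory

$$z\mapsto\exp\big(z+a\sin(2\pi z/\tau)\big).$$

Particles now run alternately ahead of and behind schedule. After time $\tau$, each is exactly where it would have been, although the potential has changed by order $a$.

The only defect of the new potential is that its second derivative oscillates as $x\to0$. To restore $C^\beta$ smoothness, we switch the oscillation off within distance $r\asymp a^{1/(\beta-2)}$ of the critical point. In $d$ dimensions this changes the density by $O(a)$ on a set of volume $r^d$. The change is undetectable when $na^2r^d\lesssim1$, that is, when $a\lesssim n^{-\kappa}$.

A discrete attack samples the oscillation $T$ times per period. For $T=1$ it always samples the same phase, and the construction changes nothing.

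### 2.4 Intuition of the Proof

The logarithm of $\rho_U/\rho_0$ is a sum of log-Jacobians along an orbit. To leading order, the log-Jacobian is a weighted Laplacian of $U$. Differencing the sum shows how this Laplacian changes over $T$ steps, but does not give its value.

Critical points supply the value. They do not move, so the Laplacian there can be read off from the density. Every backward orbit comes within $\delta$ of a critical point in time $O(\log(1/\delta))$. We can therefore propagate this information to all of $X$ at logarithmic cost, and then solve an elliptic equation.

Two difficulties remain. Differencing costs a derivative, which the elliptic equation recovers. The orbits also depend on the unknown potential. The resulting error is itself a sum of differences along orbits, so it is small where the adversary moves slowly. This makes it summable.

## 3 Discussion and Future Work

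An adversarial shift is both a design and a measurement of the Bayes optimal model. We have found the precision of this measurement up to logarithms, for known dynamics and a nondegenerate risk of smoothness $\beta>4$. Several questions remain open.

**Local rates.** Our lower bound uses isotropic critical points. The best rate near a given model may depend on the Hessians at its critical points.

**Labels and long attacks.** Theorem 3 does not give the joint rate for all pairs $(n,m)$. We also do not know whether the failure in Theorem 2 occurs on higher-dimensional spheres.

**Unknown adversaries.** A learner may not know $\tau$, $T$ or $\rho_0$. For the flow, only the product $\tau\nabla U$ can then be identified.

## Appendix A. Proofs

**Notation.** For finite $T$, write $S=S_U$, $R=S_V$, $h=U-V$ and $v=|\nabla U|$. Define

$$j_U=\frac1\gamma\log\frac{(\rho_0\circ S)\,|\det dS|}{\rho_0},\qquad q_U=\log\frac{\rho_U}{\rho_0},\qquad D\psi=\frac{\psi\circ S-\psi}{\gamma}.$$

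Put $g=j_U-j_V$ and $e=q_U-q_V$. The change of variables formula gives

$$q_U=-\gamma\sum_{k=1}^T j_U\circ S^{-k}. \tag{4}$$

Let $\Pi\psi=\psi-\int\psi\,d\mu^{(0)}$ and $L_0\psi=\rho_0^{-1}\operatorname{div}(\rho_0\nabla\psi)$.

**Function spaces.** Let $(P_j)_{j\ge0}$ be a smooth dyadic decomposition of the spectrum of $\sqrt{-\Delta}$. The Zygmund space $\mathcal C^\nu=B^\nu_{\infty,\infty}$ has norm $\|\psi\|_{[\nu]}=\sup_j2^{j\nu}\|P_j\psi\|_\infty$. Tensor fields are treated componentwise in a fixed embedding of $X$. We use the following standard facts (Triebel, 1992, Chapters 4 and 7; Taylor, 2011, Chapter 13).

- **(F1)** For $\nu\ge0$, $C^\nu\subset\mathcal C^\nu$, with equality for noninteger $\nu$. For all $\nu$, $\nabla:\mathcal C^{\nu+1}\to\mathcal C^\nu$ is bounded.
- **(F2)** If $r>|\nu|$, multiplication by a $C^r$ function is bounded on $\mathcal C^\nu$. So is composition with a $C^{r+1}$ diffeomorphism. The bounds depend only on the corresponding norms of the function, or of the map and its inverse.
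- **(F3)** $L_0:\Pi\mathcal C^{\nu+2}\to\Pi\mathcal C^\nu$ is an isomorphism.

Splitting $\sum_jP_j\psi$ at $j\asymp\log(1/\delta)$ also gives, for $0<\delta<1/3$,

$$\|\psi\|_\infty\le C\log(1/\delta)\,\|\psi\|_{[0]}+\delta\|\psi\|_{[1/2]} . \tag{5}$$

In A.1 and A.2, the constants do not depend on $\gamma,T,\tau,\delta,U$ or $V$.

### A.1 Proofs in Section 2.1

**Proof of Theorem 1.** We use Lemmas 5 and 6 from A.2.

It suffices to treat finite $T$. As $T\to\infty$ with $\tau$ fixed, (4) converges uniformly to $-\int_0^\tau(L_0U)\circ\Phi_{-t}\,dt$, where $\Phi_t$ is the flow. By Liouville's formula this is $q_U$ for the flow. The constants are independent of $T$, so the estimate passes to the limit.

Put

$$\Lambda=\log(1/\delta),\qquad H=\|\nabla h\|_\infty,\qquad \varepsilon=\tau^{-2}\delta\Lambda^3 .$$

Lemma 5(b) gives $\|e\|_\infty\le C\delta$.

*Step 1: an equation along orbits.* Differencing (4) for $U$ and for $V$ gives

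$$j_U-j_U\circ S^{-T}=-Dq_U,\qquad j_V-j_V\circ R^{-T}=-\frac{q_V\circ R-q_V}{\gamma}.$$

Subtracting, we obtain

$$g-g\circ S^{-T}=-De+E, \tag{6}$$

where

$$E=-\frac{q_V\circ S-q_V\circ R}{\gamma}+\big(j_V\circ S^{-T}-j_V\circ R^{-T}\big).$$

Let $\psi_k=j_V\circ R^{-k}$ and $d_k=\psi_k\circ S-\psi_k\circ R$. By (4), the first term of $E$ is $\sum_{k=1}^Td_k$. Moreover,

$$d_k\circ S^{-(T-k+1)}=j_V\circ R^{-k}\circ S^{-(T-k)}-j_V\circ R^{-(k-1)}\circ S^{-(T-k+1)}.$$

The sum of these expressions over $k$ telescopes to minus the second term of $E$. With Lemma 5(d), this yields

$$E=\sum_{k=1}^T\big(d_k-d_k\circ S^{-(T-k+1)}\big),\qquad d_k=\gamma\langle b_k,\nabla h\rangle,\quad\|b_k\|_{C^1}\le C. \tag{7}$$

In particular, $\|E\|_\infty\le C\tau H$.

*Step 2: values near critical points.* Let $z\in Z$. Then $Sz=z$, so $q_U(z)=-\tau j_U(z)$. Also $|\nabla V(z)|\le H$, so Lemma 5(a), applied to $V$, gives $\operatorname{dist}(z,R^{-k}z)\le C\tau H$ for $k\le T$. Hence

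$$e(z)=-\tau g(z)+O(\tau^2H).$$

Since $g$ is Lipschitz, Assumption 1 implies

$$|g(x)|\le C(\delta/\tau+\tau H)\quad\text{whenever }v(x)\le2\delta. \tag{8}$$

*Step 3: summation with a smooth stopping rule.* Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Put $\chi=\chi_0(v/\delta)$. Since $|v\circ S-v|\le C\gamma v$, we have $|D\chi|\le C$.

For $y\in X$, define

$$y_i=S^{-iT}y,\qquad \pi_i(y)=\prod_{l=0}^i\chi(y_l),\qquad \pi_{-1}=1 .$$

Then $|D\pi_i|\le C(i+1)$. By Lemma 6, $\pi_M\equiv0$ for some $1\le M\le C\Lambda/\tau$. Telescoping gives

$$g(y)=\sum_{i=0}^M\pi_i(y)\,[g(y_i)-g(y_{i+1})]+\sum_{i=0}^M[\pi_{i-1}(y)-\pi_i(y)]\,g(y_i).$$

Insert (6). The operator $D$ commutes with composition by $S^{-iT}$ and satisfies $D(\pi\psi)=\pi D\psi+(D\pi)(\psi\circ S)$. Therefore $g=g_1-Dw$, where

$$w(y)=\sum_{i=0}^M\pi_i(y)\,e(y_i),$$

$$g_1(y)=\sum_{i=0}^M\Big(D\pi_i(y)\,e(Sy_i)+\pi_i(y)E(y_i)+[\pi_{i-1}(y)-\pi_i(y)]\,g(y_i)\Big).$$

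The weights $\pi_{i-1}-\pi_i$ are nonnegative and sum to one. The $i$-th weight vanishes unless $v(y_i)\le2\delta$. Thus (8) gives

$$\|w\|_\infty\le CM\delta,\qquad |g_1(y)|\le C\big(M^2\delta+\delta/\tau+\tau H\big)+\sum_{i=0}^M|E(y_i)| . \tag{9}$$

*Step 4: elliptic estimates.* With $\mathcal G$ from Lemma 5(c), write $\Pi h=h_1+h_2$, where $h_1=\mathcal Gg_1$ and $h_2=-\mathcal GDw$. Set

$$A=\|\nabla h_1\|_{C^{1/2}},\qquad B=\|\nabla h_2\|_\infty .$$

Lemma 5(c) and (e) give

$$A\le C\|g_1\|_\infty,\qquad\|\nabla h_2\|_{[0]}\le CM\delta .$$

Using only $H\le C$ and $|E|\le C\tau$ in (9), we get the crude bound $A\le C\tau^{-2}\Lambda$. Hence $\|\nabla h_2\|_{[1/2]}\le C(1+A)\le C\tau^{-2}\Lambda$. Now (5) gives

$$B\le C\tau^{-2}\delta\Lambda^2 . \tag{10}$$

*Step 5: absorption.* In (7), each $d_k$ is compared at two points whose distance is at most $C\tau v(y)$. Splitting $\nabla h=\nabla h_1+\nabla h_2$, we find

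$$|E(y)|\le C\tau\min\big\{H,\ A(\tau v(y))^{1/2}+B\big\}\le C\tau\Big(B+\sqrt{HA}\,(\tau v(y))^{1/4}\Big).$$

Lemma 6 and (10) then give

$$\sum_{i=0}^M|E(y_i)|\le C\big(\varepsilon+\tau^{1/4}\sqrt{HA}\big).$$

By (9), $A\le C(\varepsilon+\tau H+\tau^{1/4}\sqrt{HA})$. Young's inequality and $\tau\le\bar\tau$ yield

$$A\le C_1\big(\varepsilon+\tau^{1/2}H\big). \tag{11}$$

Choose $\tau_0$ with $C_1\tau_0^{1/2}\le1/2$. Since $H\le A+B$, we obtain $H\le C\varepsilon$ whenever $\tau\le\tau_0$.

For general $\tau$, we use compactness. For every $\epsilon>0$ there is $N$ such that all $\psi\in C^{3/2}$ satisfy

$$\|\nabla\psi\|_\infty\le\epsilon\|\nabla\psi\|_{C^{1/2}}+N\max_{k\le N}|\langle\psi,\varphi_k\rangle| .$$

Otherwise, mean-zero counterexamples with $\|\nabla\psi\|_\infty=1$ would have a $C^1$-convergent subsequence, whose limit is nonconstant and orthogonal to every $\varphi_k$.

Apply this inequality to $h_1$, with $\epsilon C_1\bar\tau^{1/2}=1/2$. We have $H\le\|\nabla h_1\|_\infty+B$ and $|\langle h_1,\varphi_k\rangle|\le|\langle h,\varphi_k\rangle|+CB$. Together with (10) and (11), these prove (2). ∎

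**Proof of Theorem 2.** Choose the angle $s$ so that $f=\|\theta^{(0)}\|\sin s$. Take smooth $\pi$-periodic Morse functions $W_1,W_2$ that vanish at $0$ and have exactly the following critical points modulo $\pi$:

- $W_1$ has a minimum at $0$ and a maximum at $0.9\pi$.
- $W_2$ has a minimum at $0.5\pi$ and a maximum at $0.6\pi$.

Define

$$\eta_i=\frac{\log((1+e^f)/2)-\epsilon W_i}{f}.$$

The numerator vanishes at the two simple zeros of $f$, so $\eta_i$ is smooth. At $\epsilon=0$ it is an average of the sigmoid function. Hence $0<\eta_i<1$ for small $\epsilon>0$, and $U_{\eta_i}=\log2+\epsilon W_i$.

Let $F_i^\tau$ be the time-$\tau$ flows, lifted to $\mathbb R$. They are increasing and commute with translation by $\pi$. As $\tau\to\infty$,

$$F_1^\tau(\pi/4)\to0.9\pi,\qquad F_2^\tau(5\pi/4)\to0.6\pi .$$

For large $\tau$ we therefore have $F_1^\tau>F_2^\tau$ on $[\pi/4,5\pi/4]$, and hence on $\mathbb R$.

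It follows that $G_\tau=(F_2^\tau)^{-1}\circ F_1^\tau$ has positive rotation number for large $\tau$. The rotation number is continuous in $\tau$ and vanishes at $\tau=0$, so it is Diophantine for some $\tau$.

A smooth orientation-preserving circle diffeomorphism with Diophantine rotation number is smoothly conjugate to a rotation (Herman, 1979; Yoccoz, 1984). This $G_\tau$ therefore preserves a probability measure $\mu^{(0)}$ with smooth positive density. Since $F_1^\tau=F_2^\tau\circ G_\tau$, both attacks send $\mu^{(0)}$ to the same measure. ∎

### A.2 Technical Lemmas for Section 2.1

**Lemma 5.** *Let $\|U\|_{C^\beta},\|V\|_{C^\beta}\le K$, let $\tau\le\bar\tau$, and let $0<\gamma\le\gamma_0$ with $\gamma_0$ small.*

*(a) $S$ is a diffeomorphism, $S^{\pm1}$ are bounded in $C^{\beta-1}$, and $|v\circ S-v|\le C\gamma v$. For $|k|\le T$, $v\circ S^k\asymp v$ and $\operatorname{dist}(x,S^kx)\le C\tau v(x)$.*

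*(b) $\|j_U\|_{C^{\beta-2}}\le C$, $\ \rho_U\asymp1$, and $\|\rho_U-\rho_V\|_\infty\le C\|h\|_{C^2}$.*

*(c) There is a linear operator $\mathcal G$ with $\mathcal Gg=\Pi h$. It maps $\mathcal C^\nu$ to $\Pi\mathcal C^{\nu+2}$ with norm at most $C$ for $\nu\in\{-2,-1,-\frac12\}$.*

*(d) For $1\le k\le T$ and $\psi_k=j_V\circ R^{-k}$, we have $\psi_k\circ S-\psi_k\circ R=\gamma\langle b_k,\nabla h\rangle$ with $\|b_k\|_{C^1}\le C$. Also $\|b_1\|_{C^{\beta-3}}\le C$.*

*(e) For $w\in C^1$, $\ \|Dw\|_{[-1]}\le C\|w\|_\infty$.*

**Proof.** (a) The map $S$ is within $C\gamma$ of the identity in $C^{\beta-1}$. The function $v$ is Lipschitz, and $\operatorname{dist}(x,Sx)\le\gamma v(x)$. This gives the one-step claims. Iterating and using $(1+C\gamma)^T\le e^{C\bar\tau}$ gives the rest.

(b) The quantity $\gamma j_U$ is a smooth function of $(x,\gamma\nabla U,\gamma\nabla^2U)$. It vanishes when the last two arguments vanish, and its linear part is $\gamma L_0U$. Hence

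$$j_U=L_0U+\gamma\,Q(\gamma,x,\nabla U,\nabla^2U) \tag{12}$$

with $Q$ smooth. Together with (4), this proves the first two claims.

Next, (12) gives $\|g\|_\infty\le C\|h\|_{C^2}$. The discrete Grönwall inequality gives $\operatorname{dist}(S^{-k}x,R^{-k}x)\le C\|\nabla h\|_\infty$ for $k\le T$. The last claim now follows from (4).

(c) By (12) and the fundamental theorem of calculus, $g=Lh$, where

$$L\psi=L_0\psi+\gamma\langle a_2,\nabla^2\psi\rangle+\gamma\langle a_1,\nabla\psi\rangle$$

and $a_1,a_2$ are bounded in $C^{\beta-2}$. Since $\beta-2>2$, (F1) and (F2) show that $L-L_0:\mathcal C^{\nu+2}\to\mathcal C^\nu$ has norm at most $C\gamma$. By (F3), the same Neumann series inverts $\Pi L$ on mean-zero functions for all three values of $\nu$. Take $\mathcal G=(\Pi L)^{-1}\Pi$.

(d) The chain rule gives $\|\psi\circ R^{-1}\|_{C^2}\le(1+C\gamma)\|\psi\|_{C^2}$, so $\|\psi_k\|_{C^2}\le C$. Also $\|\psi_1\|_{C^{\beta-2}}\le C$. The claims hold with

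$$b_k(x)=\int_0^1\nabla(\psi_k\circ\exp_x)\big(\gamma\nabla V(x)+t\gamma\nabla h(x)\big)\,dt .$$

(e) Define vector fields $\xi_t$ by $\partial_tS_{tU}=\gamma\,dS_{tU}\,\xi_t$ for $t\in[0,1]$. They are bounded in $C^{\beta-2}$, and

$$Dw=\int_0^1\langle\xi_t,\nabla(w\circ S_{tU})\rangle\,dt .$$

Since $\|w\circ S_{tU}\|_\infty=\|w\|_\infty$, the claim follows from (F1) and (F2). ∎

**Lemma 6.** *Suppose also that $U$ is $\lambda$-nondegenerate, and let $y_i=S^{-iT}y$. For all $y\in X$ and $0<r\le1/2$,*

$$\#\{i\ge0:v(y_i)\ge r\}\le\frac C\tau\log\frac1r,\qquad\sum_{i\ge0}v(y_i)^{1/4}\le\frac C\tau .$$

**Proof.** Put $\omega(t)=r^2+\operatorname{dist}(t,U(Z))$. Taylor expansion at a nearest critical point, together with Assumption 1, gives $\operatorname{dist}(U(x),U(Z))\le Cv(x)^2$. If $v(x)\ge r$, it follows that

$$U(Sx)-U(x)\ge\tfrac12\gamma v(x)^2\ge c\gamma\,\omega(U(x)).$$

Since $\omega$ is $1$-Lipschitz,

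$$\int_{U(x)}^{U(Sx)}\frac{dt}{\omega(t)}\ge\log(1+c\gamma)\ge c'\gamma .$$

The function $U$ is nondecreasing along an orbit, so these intervals have disjoint interiors. Since $U(Z)$ has at most $1/\lambda$ elements, $\int_{-K}^Kdt/\omega(t)\le C\log(1/r)$. An orbit therefore has at most $C\gamma^{-1}\log(1/r)$ points with $v\ge r$.

By Lemma 5(a), each $i$ with $v(y_i)\ge r$ accounts for its own block of $T$ orbit points with $v\ge cr$. This proves the first bound. Integrating it against $r^{-3/4}\,dr$ proves the second. ∎

### A.3 Proofs in Section 2.2

From now on, constants may depend on the attack. The densities $\rho_\eta$ are bounded in $C^{\beta-2}$, by (4) or by its integral form for the flow. The density bounds in Lemma 5(b) extend to the flow by taking limits.

**Proof of Theorem 3(a).**

*Step 1: a rotationally symmetric model.* Let $s\in[0,\pi]$ be the distance from the pole $-\theta^{(0)}/\|\theta^{(0)}\|$, so that $f=-\|\theta^{(0)}\|\cos s$. Let $\sigma$ be the sigmoid, and take the constant $\bar\eta=\frac12\sigma(-\|\theta^{(0)}\|)$. Then $U_{\bar\eta}$ depends only on $s$, with derivative

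$$v(s)=\|\theta^{(0)}\|\,(\sigma(f)-\bar\eta)\sin s\asymp\sin s .$$

It is a Morse function whose critical points are the two poles. For small $\lambda$, the class $\mathcal H$ therefore contains a $C^\beta$ ball around $\bar\eta$. The attack moves points along meridians, by $S(s)=s+\gamma v(s)$ or by $\dot s=v(s)$.

*Step 2: a time coordinate.* We construct a smooth increasing diffeomorphism $\Theta:\mathbb R\to(0,\pi)$ with $S(\Theta(z))=\Theta(z+\gamma)$, or with $\Theta'=v(\Theta)$ for the flow, such that

$$\Theta'\asymp\sin\Theta,\qquad|\Theta^{(k)}|\le C_k\Theta'\quad(k\ge1). \tag{13}$$

For the flow, any nonconstant trajectory has these properties.

For finite $T$, the map $S$ is analytic, with $S'(0)>1$ and $0<S'(\pi)<1$. By Koenigs' linearization theorem, it is analytically conjugate to its linear part near each fixed point. Let $\phi$ be the conjugacy at $0$, with $\phi'(0)=1$. Set $\Theta(z)=\phi(S'(0)^{z/\gamma})$ for very negative $z$, and extend it by $\Theta(z+\gamma)=S(\Theta(z))$. Then (13) holds on every left half-line.

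The same construction at $\pi$ gives $\Theta_+$, which satisfies (13) on every right half-line. The diffeomorphism $\Theta_+^{-1}\circ\Theta$ commutes with translation by $\gamma$, so its derivative is positive and periodic. Hence $\Theta$ satisfies (13) on all of $\mathbb R$.

By (13), both $\Theta'$ and $\sin\Theta$ vary by a bounded factor on intervals of bounded length.

*Step 3: a periodic change of schedule.* For small $a,r>0$, define $z_\pm$ by $\Theta(z_-)=r$ and $\Theta(z_+)=\pi-r$. Let $\chi$ be a smooth cutoff that equals $1$ on $[z_-,z_+]$ and $0$ outside $[z_--1,z_++1]$, with derivative bounds independent of $r$. Put

$$\zeta(z)=\chi(z)\sin(2\pi z/\tau),\qquad\tilde\Theta(z)=\Theta(z+a\zeta(z)).$$

For small $a$, $\tilde\Theta$ is a diffeomorphism satisfying (13) with uniform constants. Define

$$\tilde v(\tilde\Theta(z))=\frac{\tilde\Theta(z+\gamma)-\tilde\Theta(z)}{\gamma},\qquad\dot\zeta(z)=\frac{\zeta(z+\gamma)-\zeta(z)}{\gamma},$$

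where the quotients mean derivatives when $\gamma=0$. In both cases,

$$(\tilde v-v)(\tilde\Theta(z))=a\dot\zeta(z)\int_0^1\Theta'\big(z+a\zeta(z)+\gamma+t\gamma a\dot\zeta(z)\big)\,dt . \tag{14}$$

By (13), the right side and all its $z$-derivatives are $O(a\tilde\Theta')$. Since $\partial_s=(\tilde\Theta')^{-1}\partial_z$, we get

$$|(\tilde v-v)^{(k)}(s)|\le C_k\,a\,(\sin s)^{1-k}\quad(k\ge0). \tag{15}$$

Moreover, $\tilde v=v$ wherever $\sin s\le cr$.

*Step 4: the alternative lies in $\mathcal H$.* Define

$$h(s)=\int_{\pi/2}^s(\tilde v-v),\qquad\tilde\eta=\bar\eta-h/f,$$

so that $U_{\tilde\eta}=U_{\bar\eta}+h$. The function $h$ is constant near each pole, and $|h|\le Ca$.

On the sphere, $|\nabla^ks|\le C_k(\sin s)^{1-k}$. The chain rule and (15) give $|\nabla^kh|\le C_ka(\sin s)^{2-k}$ for $k\ge1$. Thus $\|h\|_{C^k}\le C_kar^{2-k}$ for $k\ge2$.

Near the equator, every derivative of $h$ is $O(a)$. There $h(\pi/2)=0$ and $f$ has a simple zero, so every derivative of $h/f$ is also $O(a)$. Away from the equator, $1/f$ is smooth. Interpolating between integer orders, we obtain

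$$\|h\|_{C^2}+\|\tilde\eta-\bar\eta\|_\infty\le Ca,\qquad\|\tilde\eta-\bar\eta\|_{C^\beta}\le Car^{2-\beta}.$$

Set $a=c_0r^{\beta-2}$ with $c_0$ small. Then $\tilde\eta\in\mathcal H$.

*Step 5: separation.* On any fixed bounded interval, for small $r$,

$$\dot\zeta(z)=\gamma^{-1}\big[\sin(2\pi z/\tau+2\pi/T)-\sin(2\pi z/\tau)\big],$$

or $\dot\zeta(z)=(2\pi/\tau)\cos(2\pi z/\tau)$ for the flow. Because $T\ge2$, this is a nonzero sinusoid. By (14), $h'\ge ca$ on a fixed subinterval of $(0,\pi)$. Therefore

$$\|\tilde\eta-\bar\eta\|_{L^1}\ge c\|h\|_{L^1}\ge c'a .$$

*Step 6: indistinguishability.* Start from $s=\tilde\Theta(z)$. The attacks for $\bar\eta$ and $\tilde\eta$ end, respectively, at

$$\Theta(z+\tau+a\zeta(z))\qquad\text{and}\qquad\Theta(z+\tau+a\zeta(z+\tau)).$$

These agree whenever $z$ and $z+\tau$ lie in $[z_-,z_+]$. The two attack maps are thus identical outside two polar caps of radius $Cr$.

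It follows that $\rho_{\tilde\eta}=\rho_{\bar\eta}$ outside a set of volume $Cr^d$. By Lemma 5(b), the two densities are bounded below and differ by at most $Ca$. The Kullback–Leibler divergence between the two laws of the full data is therefore at most

$$C(na^2r^d+ma^2)\le C'(na^{1/\kappa}+ma^2).$$

Take $a=c\min\{n^{-\kappa},m^{-1/2}\}$ with $c$ small. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) completes the proof. ∎

**Proof of Theorem 3(b) and (c).** We start from a standard spherical density estimator (compare Baldi et al., 2009). Let $\hat\mu_n$ be the empirical measure, and put

$$\hat\rho=\sum_{j\le J}P_j\hat\mu_n,\qquad 2^J\asymp n^{1/(2\beta+d-4)}.$$

By the addition theorem, the kernel $K_j$ of $P_j$ satisfies $|K_j|\le C2^{jd}$ and $\int K_j(x,y)^2dy\le C2^{jd}$. A spherical polynomial of degree $O(2^j)$ attains at least half its supremum norm on a fixed net of $O(2^{jd})$ points. Bernstein's inequality and a union bound give, for $j\le J$,

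$$\mathbb E\|P_j(\hat\mu_n-\rho_\eta)\|_\infty\le C\sqrt{2^{jd}\log n/n}.$$

Also $\|P_j\rho_\eta\|_\infty\le C2^{-j(\beta-2)}$ for all $j$. Summing over $j$ with weights $1$ and $2^{-2j}$, respectively, gives

$$\mathbb E\|\hat\rho-\rho_\eta\|_\infty\le Cn^{-\kappa}\log^{1/2}n,\qquad\mathbb E\|\hat\rho-\rho_\eta\|_{[-2]}\le Cn^{-\kappa_1}\log^{3/2}n . \tag{16}$$

Fix a countable $C^2$-dense subset $\mathcal H_0$ of $\mathcal H$. For (b), let $\hat\eta$ minimize $\|\rho_{\eta'}-\hat\rho\|_\infty$ over $\eta'\in\mathcal H_0$ to within $1/n$. By Lemma 5(b) and the triangle inequality,

$$\|\rho_{\hat\eta}-\rho_\eta\|_\infty\le\delta:=2\|\hat\rho-\rho_\eta\|_\infty+1/n .$$

If $\delta<1/3$, Theorem 1 and (3) give $\|\hat\eta-\eta\|_\infty\le C\delta\log^3n$. Otherwise this bound is trivial. Taking expectations proves (b).

For (c), use the labeled sample to form

$$\hat c_k=\frac1m\sum_{i=1}^m\ell(f(x_i),y_i)\,\varphi_k(x_i),\qquad k\le N.$$

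Each $\hat c_k$ is unbiased for $\langle U_\eta,\varphi_k\rangle$ and has variance $O(1/m)$. Let $\hat\eta$ minimize, to within $1/n$,

$$\log^3n\;\|\rho_{\eta'}-\hat\rho\|_\infty+\max_{k\le N}|\langle U_{\eta'},\varphi_k\rangle-\hat c_k| .$$

Apply (2) with $\delta=\max\{\|\rho_{\hat\eta}-\rho_\eta\|_\infty,1/n\}$, treating $\delta\ge1/3$ as before. By (3) and the triangle inequality, $\|\hat\eta-\eta\|_\infty$ is at most $C$ times the objective at $\eta$, plus $Cn^{-1}\log^3n$. Taking expectations proves (c). ∎

**Proof of Theorem 4.** For $T=1$, equation (4) reads $q_U\circ S=-\gamma j_U$. Subtracting the same identity for $V$ and using Lemma 5(d), we get

$$g=-\gamma^{-1}\,e\circ S+\gamma\langle b_1,\nabla h\rangle .$$

Since $\beta-3>1$, (F1) and (F2) bound the last term in $\mathcal C^{-1}$, and hence in $\mathcal C^{-2}$, by $C\gamma\|\Pi h\|_{[0]}$. Here $C$ does not depend on $\gamma$. Next,

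$$e=(\rho_U-\rho_V)\int_0^1\frac{dt}{t\rho_U+(1-t)\rho_V},$$

and the integral is bounded in $C^{\beta-2}$. Thus (F2) gives $\|e\circ S\|_{[-2]}\le C\|\rho_U-\rho_V\|_{[-2]}$. By Lemma 5(c) and absorption for small $\gamma$,

$$\|\Pi h\|_{[0]}\le C\gamma^{-1}\|\rho_U-\rho_V\|_{[-2]} . \tag{17}$$

Let $\hat\eta$ minimize $\|\rho_{\eta'}-\hat\rho\|_{[-2]}$ over $\mathcal H_0$ to within $1/n$, and put $h=(\hat\eta-\eta)f$. Since $h$ vanishes on the equator, $\|h\|_\infty\le2\|\Pi h\|_\infty$. Combining (16), (17) and (5) with $\delta=1/n$, we obtain

$$\mathbb E\|h\|_\infty\le Cn^{-\kappa_1}\log^{5/2}n .$$

With $\epsilon=\max\{\|h\|_\infty,1/n\}$,

$$\|\hat\eta-\eta\|_{L^1}\le\int\min\{1,\epsilon/|f|\}\le C\epsilon\log n .$$

This proves the upper bound.

For the lower bound, let $r\asymp n^{-1/(2\beta+d-4)}$. Place smooth bumps of height $c_0r^\beta$ on $\asymp r^{-d}$ disjoint caps of radius $r$, and add subsets of them to $\bar\eta$. For small $c_0$, all these functions lie in $\mathcal H$.

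The Varshamov–Gilbert lemma gives $\exp(cr^{-d})$ such functions with pairwise $L^1$ distances at least $cc_0r^\beta$. By Lemma 5(b), the divergences between their sample laws are at most $Cc_0^2nr^{2\beta-4}\le C'c_0^2r^{-d}$. For small $c_0$, Fano's inequality (Tsybakov, 2009, Chapter 2) gives the lower bound $cn^{-\beta/(2\beta+d-4)}$.

Finally, Le Cam's bound for the two constants $\bar\eta$ and $\bar\eta+cn^{-1/2}$ gives the lower bound $cn^{-1/2}$. The larger of the two bounds is $cn^{-\kappa_1}$. ∎
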